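\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Local observability and the leader's problem]{Local Observability and Exact Controllability from Measurable Sets, and the Leader's Problem in a Stackelberg--Nash Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

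\begin{abstract}
We consider self-adjoint parabolic equations, in any dimension, whose time-independent coefficients are locally Lipschitz and may degenerate at the boundary, and which are observable from balls in time $\tau$ at a cost $e^{C/\tau^k}$. We show that the exponential cost disappears at almost every point of an arbitrary measurable observation set: there, solutions obey a scale invariant mean value inequality, as if the set were open. We apply this to the Stackelberg--Nash game of Liu, Wu, Yang and Zhang, in which followers with bounded controls pursue terminal targets. A bounded leader can produce an equilibrium with zero final state, for all nonzero targets, if and only if its region contains those of the followers up to null sets. Its norm optimal control is then unique and bang-bang, provided that no target vanishes identically on the control region of its follower. Without this proviso both properties can fail. For the operator $(x^\alpha y_x)_x$, $0<\alpha<2$, and for uniformly elliptic Dirichlet operators with Lipschitz coefficients in $C^2$ domains, we also characterize the measurable space-time sets from which the equation is exactly controllable in the energy space, and we find the critical Sobolev exponent for exact controllability from time-independent sets.
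\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds a solution by its values on a control region, and by duality it tells what a controller acting there can achieve. For parabolic equations the region need not be open. In \cite{AE,PW,AEWZ}, the authors obtained such inequalities from sets of positive measure, with propagation of smallness and telescoping series as the main tools. In \cite{BM}, Lipschitz coefficients were treated by means of the estimates of \cite{LM}, and bounded space-time potentials are studied in \cite{WZ}. For the degenerate operator $(x^\alpha y_x)_x$, open sets were treated in \cite{CMV,BP}, and Liu, Wu, Yang and Zhang \cite{LWYZ} passed to measurable subsets of space-time. For degenerate equations in several variables, see \cite{YGGS,LW}.

These inequalities bound the solution on the whole domain at a time $\tau$, with a constant that is exponentially large as $\tau\to0$. This suits null controllability, where only a free trajectory has to be cancelled. It is too weak for comparing the controller with a force that keeps acting up to the final time.

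Such forces arise in hierarchical control \cite{DL,AFS}. In the game formulated in \cite{LWYZ}, two followers with bounded controls try to bring the final state close to their own targets. A leader, who anticipates their Nash equilibrium, wants the final state to be zero at the least cost. All regions are merely measurable. Two questions about the leader were left open there. The first is whether the leader can reach its goal at all. This is assumption $(A_2)$ of \cite{LWYZ}, and it is not covered by \cite{AFS}, where the followers have penalized tracking costs. The second is whether the optimal control of the leader is bang-bang and unique \cite[Remark 5.2]{LWYZ}. The difficulty is that the leader has to reach a nonzero state exactly, and for such problems the maximum principle may fail even with controls on the whole domain \cite{Fat}.

We answer both questions for nonzero targets. The setting is any self-adjoint operator with locally Lipschitz coefficients that is observable from balls at a cost $e^{C/\tau^k}$. Our main tool is a local observability inequality (Theorem \ref{thm:local}). Near a density point of the observation set it has the scaling of an interior estimate, with no exponential factor, although the set may have empty interior. We know of no earlier estimate of this kind. One consequence is that, for a dense class of initial data supported in a measurable set, fast null controls from that set cost asymptotically the same as controls on the whole domain.

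The first question leads to a more basic one: from which sets can a controller cancel every force, or reach every state of finite energy? This is impossible from a fixed region that misses a ball, and the reachable states are then a subtle class; see \cite{CR,ET}. For the degenerate operator above and for uniformly elliptic operators, we give a necessary and sufficient geometric condition on a space-time set (Theorem \ref{thm:thick}). It is a parabolic counterpart of Luecking's condition for Bergman spaces \cite{Lue}. For time-independent sets we find the critical loss of derivatives (Theorem \ref{thm:cyl}). Both results apply to suitable sets of arbitrarily small measure. Sets with a lower density bound at every scale were used before in \cite{AK}, for the null controllability of weakly dissipative equations.

The paper is arranged as follows. Section 2 states the problems and the results. Section 3 proves the local observability inequality, and Section 4 the results on exact controllability. Section 5 decides when the leader can reach its goal, and Section 6 treats its norm optimal control problem.

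\section{Problem formulation and main results}

Let $T>0$ and let $\Om\subset\R^d$, $d\ge1$, be bounded and open. Data and controls are real valued. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Om)$, and $|\cdot|$ for Lebesgue measure. Functions defined on a subset are extended by zero. We make two assumptions.

\begin{itemize}
\item[$(H_1)$] The symmetric matrix $a(x)$ is locally Lipschitz and positive definite in $\Om$. The operator $A$ is self-adjoint and nonpositive on $L^2(\Om)$, with $C_c^\infty(\Om)\subset\cD(A)\subset H^1_{loc}(\Om)$ and $Av=\dv(a\nabla v)$.
\item[$(H_2)$] There is $k\ge1$ such that, for each ball $B\Subset\Om$ and some $C_B$,
\[
\|e^{\tau A}z_0\|^2\le e^{C_B\tau^{-k}}\int_0^\tau\|\chi_Be^{tA}z_0\|^2dt,\qquad 0<\tau\le1,\ z_0\in L^2(\Om).
\]
\end{itemize}
Our two model cases are the following.
\begin{itemize}
\item[$(M_1)$] $\Om=(0,1)$ and $Av=(x^\alpha v_x)_x$ with $0<\alpha<2$. The boundary conditions are $v(1)=0$, together with $v(0)=0$ if $\alpha<1$ and $(x^\alpha v_x)(0)=0$ if $\alpha\ge1$.
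\item[$(M_2)$] $\Om$ is connected and of class $C^2$, $a$ is Lipschitz and positive definite on $\overline\Om$, and $A$ is the Dirichlet realization.
\end{itemize}
In case $(M_1)$, $(H_2)$ is proved in \cite{BP}; see \cite[Lemma 3.1]{LWYZ}. In case $(M_2)$ it follows from the spectral inequality of \cite{BM} and from \cite{Mil}.

By a \emph{free solution} we mean $z(t)=e^{tA}z_0$ with $z_0\in L^2(\Om)$. Throughout, $\omega\subset\Om$ is a measurable set of positive measure, and
\[
[z]_\tau:=\int_0^\tau\|\chi_\omega z(t)\|\,dt .
\]
A compact set $K\subset\omega$ is called a \emph{density set} of $\omega$ if
\[
\lim_{r\to0}\ \sup_{x\in K}\frac{|B(x,r)\setminus\omega|}{|B(x,r)|}=0 .
\]
By the theorems of Lebesgue and Egorov, there are density sets with $|\omega\setminus K|$ as small as we please. We put $K_r=\{x:\dist(x,K)<r\}$.

\begin{theorem}\label{thm:local}
Assume $(H_1)$ and $(H_2)$, and let $K$ be a density set of $\omega$. There are $C,\tau_0>0$ such that, for every free solution $z$, every $x_0\in K$ and $0<\tau\le\tau_0$,
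\begin{equation}\label{eq:point}
\sup_{B(x_0,\sqrt\tau)}|z(\cdot,\tau)|\le\frac{C}{\tau^{1+d/2}}\int_{\tau/2}^\tau\int_\omega e^{-|x-x_0|^2/\tau}|z(x,t)|\,dxdt .
\end{equation}
Moreover,
\begin{equation}\label{eq:L2}
\|z(\tau)\|_{L^2(K_{\sqrt\tau})}\le\frac C\tau\int_{\tau/2}^\tau\|\chi_\omega z(t)\|\,dt .
\end{equation}
\end{theorem}

For a measurable set $D\subset\Om\times(0,T)$, consider the controlled system
\begin{equation}\label{eq:sys}
y_t=Ay+\chi_Dg+f\quad\text{on }(0,T),\qquad y(0)=y_0\in L^2(\Om).
\end{equation}
We write $\|g\|_\infty$ for the norm of $L^\infty(0,T;L^2(\Om))$, and call $g$ \emph{bounded} if this norm is finite.

\begin{corollary}\label{cor:cost}
Assume $(H_1)$ and $(H_2)$. Let $D=\omega\times(0,T)$ and $f=0$, and let $N_0(T,y_0)$ be the least value of $\|g\|_\infty$ for which $y(T)=0$. If $y_0$ vanishes outside a density set of $\omega$, then
\[
\lim_{T\to0}T\,N_0(T,y_0)=\|y_0\| .
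\]
\end{corollary}

The next two theorems concern the model cases. In these two theorems, in case $(M_1)$, balls and measures refer to the variable $s=\frac2{2-\alpha}x^{1-\alpha/2}$. Put $\Lambda=\sqrt{-A}$. With $L^2$ controls, $y(T)$ always lies in the energy space $\cD(\Lambda)$.

\begin{theorem}\label{thm:thick}
In the cases $(M_1)$ and $(M_2)$, the following are equivalent for a measurable set $D\subset\Om\times(0,T)$.
\begin{itemize}
\item[(i)] There are $\gamma,r_0>0$ such that
\[
\big|D\cap\big(B(x,r)\times(T-r^2,T)\big)\big|\ge\gamma r^{d+2}\qquad\text{for all }x\in\Om,\ 0<r\le r_0 .
\]
\item[(ii)] For $f=0$, every $y_0$ and every $y_1\in\cD(\Lambda)$, some $g\in L^2(D)$ gives $y(T)=y_1$.
\item[(iii)] For every $y_0$ and every bounded $f$, some bounded $g$ gives $y(T)=0$.
\end{itemize}
\end{theorem}

A cylinder $\omega\times(0,T)$ satisfies (i) only if $|\Om\setminus\omega|=0$. For cylinders we set
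\[
m(r)=\inf_{x\in\Om}|\omega\cap B(x,r)|,\qquad \beta=\limsup_{r\to0}\frac{\log m(r)}{\log r}\in[d,\infty].
\]

\begin{theorem}\label{thm:cyl}
In the cases $(M_1)$ and $(M_2)$, let $D=\omega\times(0,T)$, $f=0$ and $\sigma>0$. If $\sigma>1+(\beta-d)/2$, every state in $\cD(\Lambda^\sigma)$ can be reached from every $y_0$ with a control in $L^2(D)$. If $\sigma<1+(\beta-d)/2$, this is false.
\end{theorem}

For example, the set $\{(x,t):\dist(x_1/\sqrt{T-t},\mathbb Z)<\eps\}$ satisfies (i), and all its time sections have measure $O(\eps)$. The open set $\bigcup_{j\ge j_0}\{x\in\Om:\dist(2^jx_1,\mathbb Z)<j^{-2}\}$ has $\beta=d$ and measure $O(1/j_0)$.

We turn to the game of \cite{LWYZ}, again under $(H_1)$ and $(H_2)$. For $i=1,2$, let $\omega_i\subset G_i\subset\Om$ be measurable sets of positive measure, let $M_i>0$, and let $y_T^i\in L^2(G_i)\setminus\{0\}$. The state solves
\begin{equation}\label{eq:game}
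y_t=Ay+\chi_\omega g+\chi_{\omega_1}u_1+\chi_{\omega_2}u_2,\qquad y(0)=y_0 .
\end{equation}
The leader chooses $g\in L^\infty(0,T;L^2(\omega))$. Follower $i$ chooses $u_i$ in $\cU_i=\{u:\|u\|_\infty\le M_i\}$ and has the cost $J_i=\|y(T)-y_T^i\|_{L^2(G_i)}$. A pair $(u_1,u_2)$ is an \emph{equilibrium} for $g$ if each $u_i$ minimizes $J_i$ over $\cU_i$ when the other controls are kept fixed. We call $g$ \emph{successful} if some equilibrium for $g$ gives $y(T)=0$. The two problems are:

\medskip
{\bf (P1)} Does a successful $g$ exist?

{\bf (P2)} Find the controls that attain $N(T,y_0):=\inf\{\|g\|_\infty:g\text{ is successful}\}$.
\medskip

\noindent We omit the a priori bound on $g$ imposed in \cite{LWYZ}, since it only decides whether the optimal controls are admissible.

\begin{theorem}\label{thm:null}
Assume $(H_1)$ and $(H_2)$.
\begin{itemize}
\item[(i)] If $|\omega_i\setminus\omega|=0$ for $i=1,2$, a successful control exists for all initial states and all nonzero targets.
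\item[(ii)] If $|\omega_1\setminus\omega|>0$, fix all data except $y_0$ and $y_T^1$. For every $y_T^1$ outside a meagre subset of $L^2(G_1)$, no initial state admits a successful control. The same holds with the followers exchanged.
\end{itemize}
\end{theorem}

Let $\cZ$ be the space of $z\in C((0,\infty);L^2(\Om))$ such that $z(t+s)=e^{tA}z(s)$ for $s,t>0$ and $[z]_T<\infty$. After reversal of time, it corresponds to the space $Z_T$ of \cite{WXZ,LWYZ}.

\begin{theorem}\label{thm:bang}
Assume $(H_1)$ and $(H_2)$, and suppose that $|\omega_i\setminus\omega|=0$ and $\chi_{\omega_i}y_T^i\ne0$ for $i=1,2$. For every $y_0$, problem {\bf(P2)} has exactly one optimal control $g^*$, and $\|g^*(t)\|=N(T,y_0)$ for a.e. $t\in(0,T)$. If $N(T,y_0)>0$, there is $z_*\in\cZ$ such that
\[
g^*(t)=-N(T,y_0)\frac{\chi_\omega z_*(T-t)}{\|\chi_\omega z_*(T-t)\|}\qquad\text{for a.e. }t\in(0,T).
\]
\end{theorem}

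The condition $\chi_{\omega_i}y_T^i\neq0$ holds for an open dense set of targets. It cannot be dropped, even in case $(M_1)$.

\begin{theorem}\label{thm:example}
Assume $(H_1)$, $(H_2)$ and $a\in C^\infty(\Om)$. Let $\omega=\omega_1=\omega_2\Subset\Om$ be an open ball and let $G_1=G_2=\Om$. There are distinct nonzero targets and a state $y_0\in C_c^\infty(\omega)$ for which {\bf(P2)} has infinitely many optimal controls that satisfy $\|g(t)\|<N(T,y_0)$ on an interval.
\end{theorem}

\begin{remark}\label{rem:J}
In \cite[Theorem 2.7]{LWYZ}, the leader is described through a minimizer of a functional on $Z_T$, with no condition on $\chi_{\omega_i}y_T^i$. We show in Section 6 that a minimizer exists under the hypotheses of Theorem \ref{thm:bang}, and that none exists in the example of Theorem \ref{thm:example}. That statement therefore needs an additional hypothesis.
\end{remark}

We shall often use the following duality. For \eqref{eq:sys}, put $D'=\{(x,t):(x,T-t)\in D\}$ and
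\[
\ell(z)=\langle y_0,z(T)\rangle+\int_0^T\langle f(T-t),z(t)\rangle\,dt .
\]
Every free solution satisfies
\begin{equation}\label{eq:dual}
\langle y(T),z_0\rangle=\ell(z)+\int_0^T\langle g(T-t),(\chi_{D'}z)(t)\rangle\,dt .
\end{equation}
By the Hahn--Banach theorem, a control with $\|g\|_\infty\le N$ and $y(T)=0$ exists if and only if
\begin{equation}\label{eq:HB}
|\ell(z)|\le N\int_0^T\|(\chi_{D'}z)(t)\|\,dt\qquad\text{for all free solutions }z .
\end{equation}

\section{The proof of Theorem \ref{thm:local}}

Let $\Om'\Subset\Om$ be open. We use the standard interior estimate
\begin{equation}\label{eq:int}
|z(x,t)|+\varrho|\nabla z(x,t)|+\varrho^2|z_t(x,t)|\le\frac{C}{\varrho^{d+2}}\int_{t-\varrho^2}^t\int_{B(x,\varrho)}|z| ,
\end{equation}
valid for free solutions when $B(x,\varrho)\subset\Om'$ and $\varrho^2\le\min\{t,1\}$; see \cite{Lie}. The bound for $z_t$ follows from the local energy estimates, because $z_t$ solves the same equation. The constant depends only on $d$ and on the ellipticity and Lipschitz constants of $a$ on $\Om'$.

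We also need a special case of a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}.

\begin{lemma}\label{lem:LM}
Let $W\subset\R^{d+1}$ be a bounded domain, $W_0\subset W$ a compact set, and $E\subset W_0$ a set whose $d$-dimensional Hausdorff content is at least $c>0$. If $\dv(b\nabla U)=0$ in $W$, where $b$ is symmetric, Lipschitz and uniformly elliptic, then
\[
\sup_{W_0}|\nabla U|\le C\Big(\sup_E|\nabla U|\Big)^\theta\Big(\sup_W|\nabla U|\Big)^{1-\theta}.
\]
Here $C$ and $\theta\in(0,\frac12]$ depend only on $W$, $W_0$, $c$ and the ellipticity and Lipschitz constants of $b$.
\end{lemma}

From it we derive an interpolation inequality that is local in both space and time. Adding an elliptic variable to a parabolic equation goes back to \cite{LO,Lin}; a global form of it is used in \cite[Lemma 3.2]{LWYZ}. The way Lemma \ref{lem:LM} is applied comes from \cite{BM}.

\begin{lemma}\label{lem:interp}
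Assume $(H_1)$. There are $C>0$ and $\theta\in(0,\frac12]$, depending only on $a$ and $\Om'$, with the following property. Let $B(x,5r)\subset\Om'$, $0<h\le r^2\le1$ and $t>h$. Let $F\subset B(x,r)$ be measurable with $|F|\ge\frac12|B(x,r)|$. Then every free solution satisfies
\[
\sup_{B(x,r)}|z(\cdot,t)|\le e^{Cr^2/h}\Big(\frac1{r^d}\int_F|z(\cdot,t)|\Big)^\theta S^{1-\theta},\qquad
S=\frac1h\int_{t-h}^t\sup_{B(x,5r)}|z(\cdot,s)|\,ds .
\]
\end{lemma}

\begin{proof}
Rescaling does not increase the Lipschitz constant of $a$, so we may take $x=0$, $r=1$ and $h\le1$. Write $B_R=B(0,R)$. By \eqref{eq:int} with $\varrho^2=h/2$, we have $|z|\le CS$ on $B_4\times[t-h/2,t]$. For $j\ge1$, apply \eqref{eq:int} in turn to $z,z_t,\dots,\partial_t^{j-1}z$, with $\varrho=\min\{1/j,\sqrt{h/(2j)}\}$. This gives
\[
\sup_{B_3}|\partial_t^jz(\cdot,t)|\le C_1^{j+1}\max\{j^2,j/h\}^jS\le C_1^{j+1}j^{2j}e^{1/h}S ,
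\]
where we used $(jh)^{-j}\le h^{-j}/j!\le e^{1/h}$. Define
\[
U(x,\eta)=\sum_{j\ge0}\frac{(-1)^j\eta^{2j+1}}{(2j+1)!}\,\partial_t^jz(x,t).
\]
Since $(2j+1)!\ge(j/2)^{2j}$, there is $\eta_0>0$, depending only on $C_1$, such that the series converges uniformly on $B_3\times(-2\eta_0,2\eta_0)$, and $|U|\le Ce^{1/h}S$ there. We have $\dv(a\nabla\partial_t^jz)=\partial_t^{j+1}z$. By Caccioppoli's inequality the series therefore converges in $H^1_{loc}$ as well, and
\[
U_{\eta\eta}+\dv(a\nabla_xU)=0,\qquad\nabla_{x,\eta}U(x,0)=(0,z(x,t)).
\]
The interior gradient estimate gives $|\nabla U|\le Ce^{1/h}S$ on $W=B_2\times(-\eta_0,\eta_0)$.

By Chebyshev's inequality, $|z(\cdot,t)|\le2|F|^{-1}\int_F|z(\cdot,t)|$ on a set $F'\subset F$ with $|F'|\ge\frac14|B_1|$. Apply Lemma \ref{lem:LM} with $E=F'\times\{0\}$ and $W_0=\overline{B_1}\times\{0\}$.
\end{proof}

The global inequality follows by the telescoping argument of \cite{AEWZ,LWYZ}. We include it because we need the dependence on $\tau$.

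\begin{lemma}\label{lem:global}
Assume $(H_1)$ and $(H_2)$. For every $\omega\subset\Om$ of positive measure there is $C$ such that all free solutions satisfy
\[
\|z(\tau)\|\le e^{C\tau^{-k}}\int_0^\tau\int_\omega|z|\,dxdt,\qquad0<\tau\le1 .
\]
\end{lemma}

\begin{proof}
Choose $B=B(x,r)$ with $r\le1$, $B(x,6r)\Subset\Om$ and $|\omega\cap B|\ge\frac12|B|$. As $\|z(t)\|$ is nonincreasing, we may assume $\tau\le r^2$. Let $O$ be the double integral. Take $0\le t'<t''\le\tau$ and put $h=t''-t'$. By \eqref{eq:int}, $|z|\le Ch^{-d/4}\|z(t')\|$ on $B(x,5r)\times[t'+h/4,t'']$. Hence Lemma \ref{lem:interp}, with $h/4$ in place of $h$, gives
\[
\sup_B|z(\cdot,t)|\le e^{C/h}\Big(\int_\omega|z(\cdot,t)|\Big)^\theta\|z(t')\|^{1-\theta},\qquad t'+h/2<t<t''.
\]
Insert this in $(H_2)$ on $(t'+h/2,t'')$. Since $2\theta\le1$, H\"older's inequality yields
\[
\|z(t'')\|\le e^{Ch^{-k}}O^\theta\|z(t')\|^{1-\theta}.
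\]
Fix $q\in(0,1)$ with $(1-\theta)q^{-k}<1$, and use the last inequality on the intervals $(q^{j+1}\tau,q^j\tau)$, $0\le j<J$. We get
\[
\|z(\tau)\|\le\exp\Big(C\tau^{-k}\sum_{j\ge0}(1-\theta)^jq^{-kj}\Big)\,O^{1-(1-\theta)^J}\|z_0\|^{(1-\theta)^J}.
\]
Now let $J\to\infty$.
\end{proof}

To prove Theorem \ref{thm:local}, we iterate Lemma \ref{lem:interp} outwards in space, in the manner of a Landis growth lemma. Near a density point one can take many steps between a radius and its double. The global bound then enters with so small an exponent that its exponential cost is lost.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
\emph{Step 1. Choice of the scales.} Take $R_*\in(0,1]$ with $\Om':=K_{2R_*}\Subset\Om$, and let $\theta$ be given by Lemma \ref{lem:interp}. Fix $\delta\in(0,\frac15)$ so small that $q=1+5\delta$ satisfies
\begin{equation}\label{eq:q}
(1-\theta)q^{3k}<1 .
\end{equation}
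Keeping $\Om'$ fixed, decrease $R_*$ until
\begin{equation}\label{eq:dens}
|B(x_0,R)\setminus\omega|\le\tfrac12(\delta/2)^d|B(x_0,R)|\qquad\text{for }x_0\in K,\ R\le R_* .
\end{equation}
Let $x_0\in K$ and $\tau\le\tau_0:=R_*^2/4$. Put
\[
R_j=2q^j\sqrt\tau,\quad r_j=\delta R_j,\quad h_j=\tfrac1{16}\delta^2q^{-j}\tau,\quad t_0=\tfrac78\tau,\quad t_{j+1}=t_j-h_j .
\]
Then $R_{j+1}=R_j+5r_j\le2R_j$, $r_j^2/h_j=64q^{3j}$ and $t_j\ge\frac34\tau$. Let $J$ be the largest index with $R_J\le R_*$, so that $\tau^{-1}\le Cq^{2J}$. Set
\[
\mu_j=\frac1\tau\int_{t_j}^\tau\sup_{B(x_0,R_j)}|z(\cdot,t)|\,dt,\qquad
\cO=\frac1{\tau^{1+d/2}}\int_{\tau/2}^\tau\int_\omega e^{-|x-x_0|^2/\tau}|z|\,dxdt .
\]
The constants below do not depend on $z$, $x_0$, $\tau$ or $j$.

\emph{Step 2. One step outwards.} Let $j<J$, $\xi\in B(x_0,R_j)$ and $t_j<t<\tau$. Then $B(\xi,5r_j)\subset B(x_0,R_{j+1})$. By \eqref{eq:dens} with $R=R_{j+1}$, the set $F=\omega\cap B(\xi,r_j)$ fills at least half of $B(\xi,r_j)$. Apply Lemma \ref{lem:interp} with $r=r_j$ and $h=h_j$. We have $S\le(\tau/h_j)\mu_{j+1}$. Since $R_{j+1}^2\le16q^{2j}\tau$, we also have
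\[
\frac1{r_j^d}\int_F|z(\cdot,t)|\le\frac{Ce^{16q^{2j}}}{\tau^{d/2}}\int_\omega e^{-|x-x_0|^2/\tau}|z(x,t)|\,dx .
\]
Take the supremum over $\xi$, integrate in $t$ and use H\"older's inequality. The result is
\begin{equation}\label{eq:step}
\mu_j\le e^{Cq^{3j}}\cO^\theta\mu_{j+1}^{1-\theta},\qquad0\le j<J .
\end{equation}

\emph{Step 3. Proof of \eqref{eq:point}.} By \eqref{eq:int} and Lemma \ref{lem:global} on $(\frac12\tau,\frac58\tau)$, and because $\Om$ is bounded,
\[
\mu_J\le C\tau^{-d/4}\|z(\tfrac58\tau)\|\le e^{C\tau^{-k}}\cO\le e^{Cq^{2kJ}}\cO .
\]
Together with \eqref{eq:step} and \eqref{eq:q}, this gives
\[
\mu_0\le\exp\Big(C\sum_{j=0}^J(1-\theta)^jq^{3kj}\Big)\,\cO\le C\cO .
\]
By \eqref{eq:int} with $\varrho^2=\tau/8$, the left side of \eqref{eq:point} is at most $C\mu_0$.

\emph{Step 4. Proof of \eqref{eq:L2}.} For $\xi\in K_{\sqrt\tau}$, choose $x_0\in K$ with $|\xi-x_0|<\sqrt\tau$. Then $|x-x_0|^2\ge\frac12|x-\xi|^2-\tau$, and \eqref{eq:point} gives
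\[
|z(\xi,\tau)|\le\frac C\tau\int_{\tau/2}^\tau\int_\omega\tau^{-d/2}e^{-|x-\xi|^2/(2\tau)}|z(x,t)|\,dxdt .
\]
The inequalities of Minkowski and Young finish the proof.
\end{proof}

We shall use the theorem through the next lemma.

\begin{lemma}\label{lem:test}
In the setting of Theorem \ref{thm:local}, let $\phi\in L^2(K)$. There is a function $\eps(\tau)$, tending to $0$ as $\tau\to0$, such that for all free solutions and $0<\delta\le\tau\le\tau_0$,
\begin{align}
\tau|\langle\phi,z(\tau)\rangle|&\le(\|\phi\|+\eps(\tau))\,[z]_\tau,\label{eq:test1}\\
\int_0^\delta|\langle\phi,z(t)\rangle|\,dt&\le\Big(C\|\phi\|\frac\delta\tau+\eps(\tau)\Big)[z]_\tau .\label{eq:test2}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi^t\in C_c^\infty(K_{\sqrt t})$ be the mollification of $\phi$ at the scale $\sqrt t$. The functions $t\partial_t\phi^t$, $t\nabla^2\phi^t$ and $\sqrt t\,\nabla\phi^t$ are convolutions of $\phi$ with $L^1$ dilates of fixed kernels of mean zero. Hence
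\[
\eps_0(t):=\|\phi^t-\phi\|+t\|\partial_t\phi^t\|+t\|A\phi^t\|\to0\qquad\text{as }t\to0 .
\]
Put $F(t)=\langle\phi^t,z(t)\rangle$ and $n(t)=\|z(t)\|_{L^2(K_{\sqrt t})}$. Since $F'=\langle\partial_t\phi^t+A\phi^t,z\rangle$,
\[
|F(t)-\langle\phi,z(t)\rangle|+t|F'(t)|\le\eps_0(t)n(t).
\]
By \eqref{eq:L2} and Fubini's theorem,
\[
\tau n(\tau)+\int_0^\tau n(t)\,dt\le C[z]_\tau .
\]
Now \eqref{eq:test1} follows from $\tau F(\tau)=\int_0^\tau(F+tF')\,dt$ and $|\langle\phi,z\rangle|\le\|\phi\|\|\chi_\omega z\|$. Estimate \eqref{eq:test2} follows from
\[
\int_0^\delta|F|\,dt\le\delta|F(\tau)|+\int_0^\tau t|F'|\,dt,\qquad|F(\tau)|\le\|\phi\|n(\tau).
\]
In both cases $\eps(\tau)=C\sup_{t\le\tau}\eps_0(t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cost}}]
By \eqref{eq:HB} and \eqref{eq:test1}, $TN_0(T,y_0)\le\|y_0\|+\eps(T)$. Duhamel's formula gives $TN_0(T,y_0)\ge\|e^{TA}y_0\|$, which tends to $\|y_0\|$.
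\end{proof}

\section{The proofs of Theorems \ref{thm:thick} and \ref{thm:cyl}}

\subsection{Preliminaries}
All our negative results rest on concentrating solutions. Let $x_n\in\Om$ and $r_n\to0$, with $\dist(x_n,\partial\Om)/r_n\to\infty$. Extend $A$ by zero on $L^2(\R^d\setminus\Om)$, and put
\[
\cR_nv=r_n^{d/2}v(x_n+r_n\,\cdot),\qquad A_n=r_n^2\cR_nA\cR_n^{-1}.
\]
Suppose that, for some $A_0=\dv(a_0\nabla\,\cdot)$ with $a_0$ constant and positive definite,
\begin{equation}\label{eq:blow}
A_n\psi\to A_0\psi\quad\text{in }L^2(\R^d)\qquad\text{for every }\psi\in C_c^\infty(\R^d).
\end{equation}
Under $(H_1)$ this holds when $x_n=x_0$ is fixed, with $a_0=a(x_0)$.

\begin{lemma}\label{lem:packet}
Assume \eqref{eq:blow}. Then $\Phi(A_n)\to\Phi(A_0)$ strongly for every bounded continuous $\Phi$ on $(-\infty,0]$. In particular, let $0\ne\psi\in C_c^\infty(\R^d)$, let $j\ge2$ be an integer, and put
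\[
z_n(t)=(r_n^2A)^je^{(t+r_n^2)A}\cR_n^{-1}\psi,\qquad Z(s)=A_0^je^{(s+1)A_0}\psi .
\]
For large $n$, $z_n$ is a free solution. For every $s\ge0$,
\begin{equation}\label{eq:packet}
\|z_n(r_n^2s)\|\le C(1+s)^{-j},\qquad\cR_nz_n(r_n^2s)\to Z(s)\ne0\quad\text{in }L^2(\R^d).
\end{equation}
\end{lemma}

\begin{proof}
For $\psi\in C_c^\infty(\R^d)$ we have
\[
(A_n-i)^{-1}(A_0-i)\psi-\psi=(A_n-i)^{-1}(A_0-A_n)\psi\to0 .
\]
Since test functions form a core for $A_0$, the resolvents converge strongly. The first assertion is then \cite[Theorem VIII.20]{RS}. The rest follows from it and from the spectral theorem.
\end{proof}

For the remainder of this section we consider the model cases. In case $(M_1)$ we apply the unitary map $u\mapsto v=x^{\alpha/4}u$ from $L^2(dx)$ to $L^2(ds)$. It turns $\Om$ into $(0,\frac2{2-\alpha})$ and $A$ into $\partial_s^2-V$, where $V=c_\alpha s^{-2}$. We then write $x$ for $s$. In case $(M_2)$ we put $V=0$. We record three facts.

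First, the bounds for $z$ and $\nabla z$ in \eqref{eq:int} hold with a uniform constant when $\varrho\le\frac12\dist(x,\partial\Om)$, because $\varrho^2V$ is then bounded on $B(x,\varrho)$. Also \eqref{eq:blow} holds along a subsequence whenever $\dist(x_n,\partial\Om)/r_n\to\infty$.

Second, put $\Om_h=\{x\in\Om:\dist(x,\partial\Om)>h\}$. Then
\begin{equation}\label{eq:layer}
\|v\|^2_{L^2(\Om\setminus\Om_h)}\le Ch\|v\|\|\Lambda v\|,\qquad\|e^{tA}v\|_{L^\infty(\Om)}\le Ct^{-d/4}\|v\| .
\end{equation}
In case $(M_2)$ these follow from the inequalities of Hardy and Nash. In case $(M_1)$ both follow from the estimate, written in the original variable,
\[
v^2=x^{\alpha/2}u(x)^2\le2\int_x^1\xi^{\alpha/2}|uu'|\,d\xi\le2\|u\|\|\Lambda u\| .
\]

Third, the Davies--Gaffney estimate for complex times \cite{CS} and Cauchy's formula give, for measurable $E,F\subset\Om$,
\begin{equation}\label{eq:DG}
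\|\chi_F(tA)^je^{tA}\chi_E\|\le C_je^{-c\dist(E,F)^2/t}.
\end{equation}

Finally, fix $c_0>0$ such that $\Om\cap B(\xi,R)$ contains a ball of radius $c_0R$ for all $\xi\in\Om$ and all small $R$.

\subsection{Space-time sets}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:thick}}]
\emph{Step 1. Duality.} Consider the inequality
\begin{equation}\label{eq:dom}
\|z\|_{L^p(0,T;L^2(\Om))}\le C\|\chi_{D'}z\|_{L^p(0,T;L^2(\Om))}\qquad\text{for all free solutions}.
\end{equation}
For $p=2$ the left side is comparable to $\|\Lambda^{-1}z_0\|$. So (ii) is equivalent to \eqref{eq:dom} with $p=2$, by \eqref{eq:dual} and Douglas' lemma on range inclusion.

If (iii) holds, the open mapping theorem allows us to take $\|g\|_\infty\le C\|f\|_\infty$ when $y_0=0$. Then \eqref{eq:HB} gives \eqref{eq:dom} with $p=1$. The converse follows from \eqref{eq:HB} and $T\|z(T)\|\le\int_0^T\|z\|\,dt$. It thus suffices to prove that (i) is equivalent to \eqref{eq:dom}, for each $p\in\{1,2\}$.

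\emph{Step 2. Condition {\rm(i)} is necessary.} If (i) fails, there are $\xi_n\in\Om$ and $R_n\to0$ with
\[
\eps_n:=R_n^{-d-2}\big|D'\cap\big(B(\xi_n,R_n)\times(0,R_n^2)\big)\big|\to0 .
\]
Choose $B(x_n,c_0R_n)\subset\Om\cap B(\xi_n,R_n)$, and $r_n$ such that $r_n/R_n\to0$ and $\eps_n(R_n/r_n)^{d+2}\to0$. In the variables $((x-x_n)/r_n,t/r_n^2)$, the function $\chi_{D'}$ tends to zero in measure on bounded sets. By \eqref{eq:packet} and dominated convergence, the right side of \eqref{eq:dom} for $z=z_n$ is $o(r_n^{2/p})$. The left side is at least $cr_n^{2/p}$. So \eqref{eq:dom} fails.

\emph{Step 3. An estimate in one ball.} Assume (i). Choose $\kappa\in(0,\frac14)$ so small that
\begin{equation}\label{eq:whitney}
\big|D'\cap\big(B(x,r)\times(2\kappa r^2,r^2)\big)\big|\ge\tfrac12\gamma r^{d+2}\qquad(x\in\Om,\ r\le r_0).
\end{equation}
Let $\Sigma=\{\zeta\in\mathbb C:\kappa<\operatorname{Re}\zeta<2,\ |\operatorname{Im}\zeta|<1\}$. Free solutions are holomorphic in time. Put $G(x)=\|z(x,r^2\,\cdot)\|_{L^2(\Sigma)}$, so that $\|G\|\le2\|z(\kappa r^2)\|$. We claim that for all $\delta,\eps>0$ there are $C,r_1>0$ such that
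\begin{equation}\label{eq:ball}
\|z(r^2)\|_{L^2(B(x,r)\cap\Om_{\delta r})}\le\eps\|G\|_{L^2(B(x,2r))}+\frac C{r^2}\int_{\kappa r^2}^{r^2}\|\chi_{D'}z\|_{L^2(B(x,r))}\,dt
\end{equation}
for all $x\in\Om$, $r\le r_1$ and all free solutions.

Otherwise there are $x_n$, $r_n\to0$ and $z_n$ for which the left side equals $1$ and \eqref{eq:ball} fails with $C=n$. Put $Z_n(\cdot,\zeta)=\cR_nz_n(r_n^2\zeta)$, with $\cR_n$ defined as before. Along a subsequence, the domains $(\Om-x_n)/r_n$ converge to a set $\Pi$, which is $\R^d$ or an open half-space. The rescaled matrices converge to a constant $a_0$. The rescaled potentials converge, locally uniformly in $\Pi$, to an analytic function $V_0$.

The functions $Z_n$ are bounded in $L^2(B_2\times\Sigma)$ and holomorphic in $\zeta$, and they solve the rescaled equation on each horizontal line of $\Sigma$. By Cauchy's estimates and \eqref{eq:int}, a subsequence converges locally uniformly on $(\Pi\cap B_2)\times\Sigma$. The limit $Z$ is holomorphic in $\zeta$, so it solves the elliptic equation
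\[
\dv(a_0\nabla_xZ)+\Delta_\zeta Z-\partial_\zeta Z-V_0Z=0 .
\]
Hence $Z$ is real analytic.

By \eqref{eq:whitney}, there is a compact set $Q\subset(\Pi\cap\overline{B_1})\times[2\kappa,1]$ that meets the rescaled set $D'$ in a set $F_n$ with $|F_n|\ge\gamma/4$, for all large $n$. We have $\int_{F_n}|Z_n|\to0$, and so $\int_{F_n}|Z|\to0$. Thus $|Q\cap\{|Z|\le\eta\}|\ge\gamma/4$ for every $\eta>0$, and $Z$ vanishes on a subset of $Q$ of positive measure. Since $\Pi\cap B_2$ is connected, $Z=0$. But $Z_n(\cdot,1)$ has norm at least $1$ on a fixed compact subset of $\Pi\cap B_2$. This contradiction proves \eqref{eq:ball}.

\emph{Step 4. Summation.} Cover $\Om$ by balls $B(x_i,r)$, $x_i\in\Om$, whose doubles have bounded overlap. Take the $\ell^2$ norm of \eqref{eq:ball} over $i$ and use Minkowski's inequality. By \eqref{eq:layer}, the norm of $z(r^2)$ on $\Om\setminus\Om_{\delta r}$ is at most $C\sqrt\delta\,\|z(\kappa r^2)\|$. Choosing $\delta$ and $\eps$ small, we find $t_1\in(0,T)$ such that
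\[
\|z(t)\|\le\frac\kappa2\|z(\kappa t)\|+C\int_\kappa^1\|(\chi_{D'}z)(st)\|\,ds,\qquad0<t\le t_1 .
\]
(For an estimate of this type at a single scale in the whole space, see \cite{AM}.) Take the norm in $L^p(0,t_1)$. The first term on the right contributes at most half of the left side, and is absorbed. Since $\|z(t)\|$ is nonincreasing, \eqref{eq:dom} follows.
\end{proof}

\subsection{Time-independent sets}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cyl}}]
By Douglas' lemma, the controllability in question is equivalent to
\begin{equation}\label{eq:sob}
\|\Lambda^{-\sigma}z_0\|^2\le C\int_0^T\|\chi_\omega z(t)\|^2dt\qquad\text{for all free solutions}.
\end{equation}

\emph{Step 1. Sufficiency.} Suppose that $2\sigma+d-2>\beta$. Then $m(h)\ge h^{2\sigma+d-2}$ for small $h$. Let $0<4\eps\le\delta\le1$, $h=\eps\sqrt t$ and $x\in\Om_{\delta\sqrt t}$. Compare $z(x,t)$ with the values of $z(\cdot,t)$ on $\omega\cap B(x,h)$, and bound the gradient by \eqref{eq:int} with $\varrho=\delta\sqrt t/4$. This gives
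\[
|z(x,t)|^2\le\frac2{m(h)}\int_{\omega\cap B(x,h)}|z(\cdot,t)|^2+\frac{C_\delta\eps^2}{t^{1+d/2}}\int_{t/2}^t\int_{B(x,\delta\sqrt t/2)}|z|^2 .
\]
Integrate in $x$, and use \eqref{eq:layer} on the rest of $\Om$. For $t$ below some $t_1\in(0,T)$ we get
\[
\|z(t)\|^2\le C_\eps t^{1-\sigma}\|\chi_\omega z(t)\|^2+(C\delta+C_\delta\eps^2)\|z(t/2)\|^2 .
\]
Choose $\delta$, and then $\eps$, so that the last coefficient is at most $2^{-\sigma-1}$. Multiply by $t^{\sigma-1}$, integrate over $(0,t_1)$ and absorb the last term. By the spectral theorem, $\int_0^{t_1}t^{\sigma-1}\|z\|^2dt\ge c\|\Lambda^{-\sigma}z_0\|^2$. This proves \eqref{eq:sob}.

\emph{Step 2. Necessity.} Assume \eqref{eq:sob}, and let $b<\beta$ and $\eps>0$. There are $R_n\to0$ and balls $B_n=B(x_n,c_0R_n)\subset\Om$ with $|\omega\cap B_n|\le R_n^b$. Apply Lemma \ref{lem:packet} with $r_n=R_n^{1+\eps}$, taking $j\ge2$ so large that $2j\eps>\sigma(1+\eps)$. Its first assertion gives $\|\Lambda^{-\sigma}z_n(0)\|\ge cr_n^\sigma$. By \eqref{eq:layer} and \eqref{eq:DG},
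\[
\|z_n(t)\|_{L^\infty(\Om)}\le Cr_n^{-d/2}(1+t/r_n^2)^{-j},\qquad\|z_n(t)\|_{L^2(\Om\setminus B_n)}\le C(r_n/R_n)^{2j}.
\]
So \eqref{eq:sob} yields
\[
r_n^{2\sigma}\le CR_n^br_n^{2-d}+C(r_n/R_n)^{4j}.
\]
The last term is $o(r_n^{2\sigma})$. Therefore $b\le(1+\eps)(2\sigma+d-2)$. Letting $b\to\beta$ and $\eps\to0$, we obtain $\sigma\ge1+(\beta-d)/2$.
\end{proof}

\section{A Stackelberg--Nash game problem}

We return to the assumptions $(H_1)$ and $(H_2)$. Let $0\ne p\in L^2(\Om)$. The function $\tau\mapsto\chi_{\omega_i}e^{\tau A}p$ is analytic on $(0,\infty)$. It is not identically zero, by Lemma \ref{lem:global} for $\omega_i$ and the injectivity of $e^{\tau A}$. Hence we may define, for a.e. $\tau>0$,
\[
U_i[p](\tau)=M_i\frac{\chi_{\omega_i}e^{\tau A}p}{\|\chi_{\omega_i}e^{\tau A}p\|}.
\]
The next lemma is a form of \cite[Lemma 4.3]{LWYZ}. It shows that the goal of the leader determines the actions of the followers.

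\begin{lemma}\label{lem:reduce}
A control $g$ is successful if and only if the solution of \eqref{eq:sys}, with $D=\omega\times(0,T)$ and
\begin{equation}\label{eq:force}
f(t)=U_1[y_T^1](T-t)+U_2[y_T^2](T-t),
\end{equation}
satisfies $y(T)=0$.
\end{lemma}

\begin{proof}
The function $J_i^2$ is convex and differentiable in $u_i$. So $u_i$ minimizes it over $\cU_i$ if and only if
\begin{equation}\label{eq:VI}
\int_0^T\big\langle\chi_{\omega_i}e^{(T-t)A}\chi_{G_i}(y_T^i-y(T)),\,v(t)-u_i(t)\big\rangle\,dt\le0\qquad\text{for all }v\in\cU_i .
\end{equation}
When $y(T)=0$, this says exactly that $u_i(t)=U_i[y_T^i](T-t)$ for a.e. $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:null}}]
(i) By Lemma \ref{lem:global} and \eqref{eq:HB}, there is a bounded null control $g_0$ for $y_0$ in the absence of followers. The force \eqref{eq:force} takes values in $L^2(\omega)$, so $g_0-f$ is successful.

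(ii) \emph{Step 1. Reduction to closed sets.} The set $\cP=\{p\in L^2(G_1):\chi_{\omega_1}p\ne0\}$ is open and dense in $L^2(G_1)$. For $l\in\mathbb N$, let $\cP_l$ be the set of $p\in\cP$ such that
\[
\Big|\int_0^T\big\langle U_1[p](\tau)+U_2[y_T^2](\tau),z(\tau)\big\rangle\,d\tau\Big|\le l\,[z]_T\qquad\text{for all free solutions}.
\]
By dominated convergence, $\cP_l$ is closed in $\cP$. Suppose that $y_T^1\in\cP$ and that some $y_0$ admits a successful control. Then Lemma \ref{lem:reduce}, \eqref{eq:HB} and the bound $\|z(T)\|\le C[z]_T$ show that $y_T^1\in\cP_l$ for some $l$. It remains to prove that each $\cP_l$ has empty interior.

\emph{Step 2. A perturbation of the target.} Suppose that $\cP_l$ contains the closed ball with centre $p$ and radius $\delta>0$. Let $x_0\in\Om$ be a density point of $\omega_1\setminus\omega$. Take $z_n$ from Lemma \ref{lem:packet} with $x_n=x_0$ and $j=2$, where $\psi$ is so small that $\|z_n(0)\|\le\delta$. Put $p_n=p+\chi_{G_1}z_n(0)$. The set $\omega$ has density zero at $x_0$, so \eqref{eq:packet} gives $[z_n]_T=o(r_n^2)$. As $p,p_n\in\cP_l$, it follows that
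\begin{equation}\label{eq:small}
\frac1{r_n^2}\int_0^T\big\langle U_1[p_n](\tau)-U_1[p](\tau),z_n(\tau)\big\rangle\,d\tau\to0 .
\end{equation}

Fix $s\ge0$ and put $\tau=r_n^2s$. By \eqref{eq:packet}, $z_n(\tau)$ tends weakly to zero, its norm tends to $\nu(s):=\|Z(s)\|_{L^2(\R^d)}>0$, and $\|(1-\chi_{\omega_1})z_n(\tau)\|\to0$. Since $\omega_1\subset G_1$, we obtain
\[
\chi_{\omega_1}e^{\tau A}p_n=\chi_{\omega_1}p+z_n(\tau)+o(1)\qquad\text{in }L^2(\Om).
\]
Consequently
\[
\langle U_1[p_n](\tau),z_n(\tau)\rangle\to\frac{M_1\nu(s)^2}{(\|\chi_{\omega_1}p\|^2+\nu(s)^2)^{1/2}}>0,\qquad\langle U_1[p](\tau),z_n(\tau)\rangle\to0 .
\]
Both quantities are bounded by $C(1+s)^{-2}$. By dominated convergence in $s$, the expression in \eqref{eq:small} has a positive limit. This is a contradiction.
\end{proof}

\begin{remark}
If $G_1=G_2=\Om$, all equilibria for a given $g$ have the same final state, so ``some equilibrium'' may be replaced by ``every equilibrium'' for a successful control. Indeed, write \eqref{eq:VI} for two equilibria with states $y$ and $\tilde y$, testing each with the other. The sum of the four inequalities is $\|y(T)-\tilde y(T)\|^2\le0$.
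\end{remark}

\begin{remark}
In the model cases, the leader can escape Theorem \ref{thm:null}(ii) in two ways, since Lemma \ref{lem:reduce} does not depend on the region or the class of its controls. With a moving region as in Theorem \ref{thm:thick}(i), it succeeds against all followers by bounded controls. With a fixed region such that $\beta<d+2$, it succeeds by $L^2$ controls. This follows from Theorem \ref{thm:cyl}, because a bounded force produces a state in $\cD(\Lambda^\sigma)$ for every $\sigma<2$.
\end{remark}

\section{The norm optimal control problem}

By Lemma \ref{lem:reduce}, problem {\bf(P2)} is a special case of the following one. Let $D=\omega\times(0,T)$ and $f\in L^\infty(0,T;L^2(\omega))$, and minimize $\|g\|_\infty$ subject to $y(T)=0$ in \eqref{eq:sys}. By \eqref{eq:HB} and Lemma \ref{lem:global}, an optimal control exists, and its norm is
\begin{equation}\label{eq:N}
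N=\sup\{\ell(z):z\text{ a free solution},\ [z]_T\le1\}<\infty .
\end{equation}

For $z\in\cZ$ and $h>0$, the translate $z(\cdot+h)$ is a free solution, and $[z(\cdot+h)-z]_T\to0$ as $h\to0$; compare \cite[Lemma 5.3]{LWYZ}. Hence \eqref{eq:dual} shows that every optimal control satisfies
\begin{equation}\label{eq:gen}
\ell(z)=-\int_0^T\langle g(T-t),\chi_\omega z(t)\rangle\,dt\qquad\text{for all }z\in\cZ .
\end{equation}
In particular $|\ell(z)|\le N[z]_T$ on $\cZ$.

The issue is whether the supremum is attained in $\cZ$, since a maximizing sequence may concentrate at $t=0$. We argue as for dual extremal problems in $H^\infty$ \cite[Chapter IV]{Gar}. Step 1 below, which rests on Theorem \ref{thm:local}, takes the place of the theorem of F. and M. Riesz.

\begin{proposition}\label{prop:source}
Assume $(H_1)$ and $(H_2)$. Let $f\in L^\infty(0,T;L^2(\omega))$, and suppose that $f(t)$ lies in a fixed compact subset of $L^2(\omega)$ for a.e. $t$ near $T$. Then the optimal control is unique. If $N>0$, there is $z_*\in\cZ$ with $[z_*]_T=1$ and $\ell(z_*)=N$, and the optimal control is
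\begin{equation}\label{eq:formula}
g(t)=-N\frac{\chi_\omega z_*(T-t)}{\|\chi_\omega z_*(T-t)\|}.
\end{equation}
\end{proposition}

\begin{proof}
If $N=0$, the only optimal control is $g=0$. Let $N>0$.

\emph{Step 1. There is no concentration at $t=0$.} We show that
\begin{equation}\label{eq:UI}
\lim_{\delta\to0}\ \sup\Big\{\int_0^\delta|\langle f(T-t),z(t)\rangle|\,dt:z\text{ a free solution},\ [z]_T\le1\Big\}=0 .
\end{equation}
Let $\eta>0$. Functions supported in density sets are dense in $L^2(\omega)$. By compactness, there are finitely many of them, $\phi_1,\dots,\phi_L$, such that $f(T-t)$ is within distance $\eta$ of one of them for a.e. small $t$. For small $\delta$, the integral in \eqref{eq:UI} is therefore at most
\[
\eta+\sum_{l=1}^L\int_0^\delta|\langle\phi_l,z(t)\rangle|\,dt .
\]
Apply \eqref{eq:test2} to each $\phi_l$, choosing first $\tau\le T$ and then $\delta$ small. The sum becomes less than $\eta$, uniformly in $z$.

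\emph{Step 2. The supremum is attained.} Take free solutions $z_n$ with $[z_n]_T\le1$ and $\ell(z_n)\to N$. By Lemma \ref{lem:global}, they are uniformly bounded in $L^2(\Om)$ on $[\delta,\infty)$, for each $\delta>0$. By a diagonal argument and the semigroup property, a subsequence satisfies $z_n(t)\rightharpoonup z_*(t)$ for every $t>0$, and $z_*(t+s)=e^{tA}z_*(s)$. Fatou's lemma gives $[z_*]_T\le1$, so $z_*\in\cZ$. Dominated convergence on $(\delta,T)$ and \eqref{eq:UI} give $\ell(z_*)=N$. It follows that $[z_*]_T=1$.

\emph{Step 3. The optimal control.} Let $g$ be any optimal control. By \eqref{eq:gen},
\[
\int_0^T\Big(N\|\chi_\omega z_*(t)\|+\langle g(T-t),\chi_\omega z_*(t)\rangle\Big)dt=0 .
\]
The integrand is nonnegative, so it vanishes a.e. The function $t\mapsto\chi_\omega z_*(t)$ is analytic and not identically zero, so its zeros in $(0,\infty)$ are isolated. The case of equality in the Cauchy--Schwarz inequality now gives \eqref{eq:formula}. This formula determines $g$.
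\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bang}}]
The force \eqref{eq:force} takes values in $L^2(\omega)$. Since $\chi_{\omega_i}y_T^i\ne0$, it is continuous on some interval $[T-\delta,T]$. Apply Lemma \ref{lem:reduce} and Proposition \ref{prop:source}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:example}}]
Put $M=M_1+M_2$.

\emph{Step 1. Construction of the targets.} Take $x_0\in\partial\omega$, and let $H$ be the open half-space with $0\in\partial H$ and $\omega\subset x_0+H$. We use the notation of Lemma \ref{lem:packet} with $x_n=x_0$. Choose $0\ne\psi\in C_c^\infty(\R^d\setminus\overline H)$ with $\|A_0^2\psi\|_{L^2(\R^d)}<1$. For small $r_n$, put
\[
\varphi_n=(r_n^2A)^2\cR_n^{-1}\psi\in C_c^\infty(\Om\setminus\overline\omega),\qquad z_n(t)=e^{tA}\varphi_n .
\]
Since $a$ is smooth, $\cR_n\varphi_n\to A_0^2\psi$ in $L^2(\R^d)$ as $r_n\to0$. So we may assume $\|\varphi_n\|\le1$, and \eqref{eq:packet} holds with $j=2$ and $Z(s)=e^{sA_0}A_0^2\psi$. For $s>0$, $Z(s)$ is a nonzero analytic function, and hence
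\begin{equation}\label{eq:half}
\|\chi_\omega z_n(r_n^2s)\|\to\nu(s):=\|Z(s)\|_{L^2(H)}>0 .
\end{equation}

For each $l$ we have $\chi_\omega z_l(\tau)\to0$ as $\tau\to0$. We can therefore choose $r_n\to0$ inductively so that
\[
\sum_{l<n}\frac{\|\chi_\omega z_l(\tau)\|}{l!}\le\frac1{n\cdot n!}\qquad\text{for }0\le\tau\le nr_n^2 .
\]
Set $p=\sum_{n\ge1}\varphi_n/n!$ and $\zeta(\tau)=e^{\tau A}p$. As $\sum_{l>n}1/l!\le1/(n\cdot n!)$,
\begin{equation}\label{eq:align}
\|n!\,\chi_\omega\zeta(\tau)-\chi_\omega z_n(\tau)\|\le\frac2n\qquad\text{for }0\le\tau\le nr_n^2 .
\end{equation}
By \eqref{eq:half} and \eqref{eq:align}, $p\ne0$. Take $y_T^1=p$ and $y_T^2=2p$. The force \eqref{eq:force} is then
\[
f(T-\tau)=M\frac{\chi_\omega\zeta(\tau)}{\|\chi_\omega\zeta(\tau)\|}.
\]

\emph{Step 2. We have $N(T,y_0)\ge M$ for every $y_0$.} By \eqref{eq:half} and \eqref{eq:align},
\[
\langle f(T-r_n^2s),z_n(r_n^2s)\rangle\to M\nu(s)\qquad\text{for each }s>0 .
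\]
Also $|\langle y_0,z_n(T)\rangle|\le Cr_n^4$. By \eqref{eq:packet} and dominated convergence,
\[
r_n^{-2}\ell(z_n)\to M\int_0^\infty\nu\,ds,\qquad r_n^{-2}[z_n]_T\to\int_0^\infty\nu\,ds\in(0,\infty).
\]
The claim follows from \eqref{eq:N}.

\emph{Step 3. Optimal controls that are not bang-bang.} We have $\chi_\omega\zeta(T)\ne0$. Otherwise all the functions $A^j\zeta(T)$ would vanish on the open set $\omega$, and analyticity in time would give $\chi_\omega\zeta\equiv0$. So there are $\phi\in C_c^\infty(\omega)$ and $t_1\in(0,T)$ such that $b(t):=\langle\phi,\zeta(T-t)\rangle\ne0$ on $[0,t_1]$. For $\eps>0$ define
\[
w(t)=-\eps\frac{(t_1-t)^2}{b(t)}\,\phi\quad\text{for }t\le t_1,\qquad w(t)=0\quad\text{for }t>t_1 .
\]
Put $y_0=w(0)$, $v=w_t-Aw$ and $g=v-f$. The function $v$ is supported in $\omega$, and $w$ is the solution of \eqref{eq:sys} for this $g$. Hence $g$ is successful.

For $t>t_1$ we have $\|g(t)\|=M$. For $t<t_1$ we have $\|v(t)\|\le C\eps(t_1-t)$ and
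\[
\langle v(t),\zeta(T-t)\rangle=\frac d{dt}\langle w(t),\zeta(T-t)\rangle=2\eps(t_1-t).
\]
Since $\|\chi_\omega\zeta\|\le\|p\|$, it follows that
\[
\|g(t)\|^2\le M^2-\frac{4M\eps(t_1-t)}{\|p\|}+C^2\eps^2(t_1-t)^2<M^2\qquad\text{on }[0,t_1),
\]
provided that $\eps$ is small. By Step 2, $N(T,y_0)=M$ and $g$ is optimal.

Finally, take $0\ne\xi\in C_c^\infty(0,t_1)$. For all small $|\lambda|$, the controls $g+\lambda(\xi'\phi-\xi A\phi)$ still have norm less than $M$ on $[0,t_1)$. They produce the distinct states $w+\lambda\xi\phi$, which vanish at time $T$. So all of them are optimal.
\end{proof}

It remains to justify Remark \ref{rem:J}. In our notation, the functional of \cite[Theorem 2.7]{LWYZ} is $\frac12[z]_T^2+\ell(z)$ on $\cZ$. Its infimum is $-N^2/2$. If $N=0$, it is attained at $z=0$. If $N>0$, it is attained exactly when $\ell(z_*)=N$ for some $z_*\in\cZ$ with $[z_*]_T=1$, and then $-Nz_*$ is a minimizer. Such a $z_*$ exists under the hypotheses of Theorem \ref{thm:bang}. In the example it cannot exist, because Step 3 of the proof of Proposition \ref{prop:source} would make the optimal control unique.

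\end{document}
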